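# Equivalent conditions for the closed cone constraint qualification of quasiconvex systems, and tests on extreme normals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki and Kuroiwa characterized the Q-CCCQ for one lsc quasiconvex constraint, with its largest generator, by a positivity test in every direction. We extend and sharpen their theorem, keeping largest generators and locally convex spaces. For arbitrary systems, we characterize the Q-CCCQ by a growth condition on convexified constraints. For finitely many barrier stable constraints whose feasible set has an interior point, we show that the original test is needed only at extreme normals, for one constraint at a time. For a single constraint, we obtain a reduction of this kind with no extra hypothesis. In $\mathbb R^n$, we give an extreme normal test for arbitrary systems, and for a single constraint we determine all sets of directions on which testing suffices.

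Keywords: quasiconvex programming, constraint qualification, extreme normal, Choquet's theorem

## 1. Introduction

Duality theorems and optimality conditions in mathematical programming depend on constraint qualifications. For convex systems the weakest ones are known: the Farkas–Minkowski property for Lagrange duality [6], and the basic constraint qualification for the multiplier rule [8]. Suzuki and Kuroiwa introduced their quasiconvex counterparts, the Q-CCCQ [16] and the Q-BCQ [17].

The Q-CCCQ requires a certain dual cone to be $w^*$-closed, which is hard to read off from the constraints. Let $f$ be a single lsc quasiconvex constraint with its largest generator, and let $\sigma_A$ be the support function of its feasible set $A$. Theorem 3 of [18] states that the Q-CCCQ holds if and only if every $v\ne0$ satisfies

$$\inf\{f(x)\mid \langle v,x\rangle\ge t\}>0\quad\text{for all } t>\sigma_A(v). \tag{1}$$

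Later work treats vector-valued systems [19], qualifications based on quasi-conjugates [3], nonlinear error bounds [20] and normal cones to sublevel sets [1]. To our knowledge, it does not say what replaces (1) for several constraints, or which directions must be checked. Applying (1) to the maximum of the constraints gives a wrong answer, even in the plane.

We prove the following, always for largest generators.

- Theorem 2 characterizes the Q-CCCQ for any consistent system in any locally convex space. For one constraint its condition reduces to (1).
- Theorem 3 treats finitely many barrier stable constraints (Definition 2) with $\operatorname{int}A\ne\emptyset$. The Q-CCCQ holds exactly when each *extreme* normal of $A$ satisfies (1) for *one* of the constraints. None of the three hypotheses can be dropped.
- Theorem 4 sharpens [18, Theorem 3] in its full generality. Condition (1) is needed only at the extreme normals of $A$, or of enlargements of $A$ if $\operatorname{int}A=\emptyset$. In every other direction, one value of $t$, however large, is enough.
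- Theorem 5 gives an extreme normal test for arbitrary systems in $\mathbb R^n$. For one constraint and finite dimensional $\operatorname{dom}\sigma_A$, Theorem 6 determines all sufficient sets of directions.

Theorems 3 and 4 are the main results. The use of maximal measures to pass from extreme points to all functionals is due to Rainwater [12]; see also Simons [15] and the related generation theorems in [2, 4]. The Rainwater–Simons theorem concerns uniformly bounded sequences. Here the sequences are bounded only from above and only pointwise, and we need an exact decomposition among the constraints. Lemmas 3 and 4 resolve these two points.

Section 2 collects notation and tools. Section 3 gives the equivalent conditions in locally convex spaces. Section 4 treats $\mathbb R^n$ and the choice of directions, and Section 5 compares the Q-CCCQ with the Q-BCQ.

## 2. Preliminaries

Let $X$ be a real Hausdorff locally convex space with dual $X^*$. For $g:X\to[-\infty,\infty]$, write $g^+=\max\{g,0\}$ and $L(g,\varepsilon)=\{x\mid g(x)\le\varepsilon\}$. The support function of $D\subset X$ is $\sigma_D$, the relative interior is denoted by $\operatorname{ri}$, and $\inf\emptyset=\infty$.

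Throughout, $\{g_i\mid i\in I\}$ is a nonempty family of lsc quasiconvex functions, and

$$A=\bigcap_{i\in I}L(g_i,0)\neq\emptyset,\qquad B=\operatorname{dom}\sigma_A .$$

We identify $(w,\delta)\in X^*\times\mathbb R$ with the affine function $\ell(x)=\langle w,x\rangle-\delta$. The $w^*$-topology is then the topology of pointwise convergence.

Let $\Phi$ be the set of lsc non-decreasing functions $k:\mathbb R\to[-\infty,\infty]$, and put $k^{-1}(0)=\sup\{t\mid k(t)\le0\}$. A generator of $g$ is a set $G\subset\Phi\times X^*$ with $g=\sup_{(k,w)\in G}k\circ w$. By [10], every lsc quasiconvex $g$ has one. We always use the largest generator, $\{(k,w)\mid k\circ w\le g\}$, and put

$$K_g=\{(w,\delta)\in X^*\times\mathbb R\mid \exists k\in\Phi:\ k\circ w\le g,\ k^{-1}(0)\le\delta\}.$$

**Definition 1.** [16, 18] *The system $\{g_i(x)\le0\mid i\in I\}$ satisfies the Q-CCCQ if the convex cone $K$ generated by $(0,1)$ and the sets $K_{g_i}$ is $w^*$-closed.*

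**Theorem 1.** [18, Theorem 3] *A single constraint $\{f(x)\le 0\}$ satisfies the Q-CCCQ if and only if (1) holds for every $v\in X^*\setminus\{0\}$.*

A *modulus* is a non-decreasing function $\omega:[0,\infty]\to[0,\infty]$ with $\lim_{r\downarrow0}\omega(r)=0$. The next lemma records the argument of [18] one direction at a time.

**Lemma 1.** *Let $g$ be lsc quasiconvex with $L(g,0)\ne\emptyset$. For $\ell=(w,\delta)$, the following are equivalent:*

(a) $\ell\in K_g$;

(b) $\inf\{g(x)\mid\langle w,x\rangle\ge t\}>0$ *for all* $t>\delta$;

(c) *for each $\eta>0$ there is $\varepsilon>0$ such that $\ell\le\eta$ on $L(g,\varepsilon)$;*

(d) $\ell\le\omega\circ g^+$ *for some modulus* $\omega$.

PROOF. Denote the infimum in (b) by $m(t)$. If $k$ is as in the definition of $K_g$, then $m(t)\ge k(t)>0$ for $t>\delta$, so (a) implies (b).

Under (b), put $k(t)=-\infty$ for $t\le\delta$ and $k(t)=\sup_{\delta<\tau<t}m(\tau)$ for $t>\delta$. This function is non-decreasing and left continuous, hence lsc. Also $k\circ w\le g$ and $k^{-1}(0)=\delta$, so (a) holds.

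Statements (b) and (c) rephrase each other, and (d) implies (c). Under (c), the function $\omega(r)=\sup\{\ell^+(x)\mid g(x)\le r\}$ is a modulus satisfying (d). ∎

By (c), $K_g$ is a convex cone containing $(0,1)$, and

$$\operatorname{epi}\sigma_{L(g,\varepsilon)}\subset K_g\subset\operatorname{epi}\sigma_{L(g,0)}\qquad(\varepsilon>0).$$

Moreover, $\ell\in K_g$ whenever $\ell-\eta\in K_g$ for all $\eta>0$.

We need a standard form of Farkas' lemma. If a convex cone $H\subset X^*\times\mathbb R$ contains $(0,1)$ and $D=\{x\mid \ell(x)\le0\ \forall\ell\in H\}$ is nonempty, then

$$\operatorname{cl}H=\operatorname{epi}\sigma_D. \tag{2}$$

The inclusion $\subset$ is clear. If $(v,\delta)\notin\operatorname{cl}H$, separation gives $x\in X$ and $s\ge0$ with $\langle w,x\rangle\le s\gamma$ for all $(w,\gamma)\in H$, and $\langle v,x\rangle>s\delta$. If $s>0$, then $x/s\in D$. If $s=0$, then $D+\mathbb R_+x\subset D$. In both cases $\sigma_D(v)>\delta$.

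The cone $K$ consists of the finite sums of elements of the cones $K_{g_i}$, and (2) gives $\operatorname{cl}K=\operatorname{epi}\sigma_A$. Hence

$$\text{the Q-CCCQ holds}\iff (v,\sigma_A(v))\in K\ \text{ for all } v\in B\setminus\{0\}. \tag{3}$$

**Definition 2.**

(i) *A constraint $g_i$ **guards** $v\in B$ if (1) holds with $f=g_i$, where $A$ is the feasible set of the whole system. Equivalently, $(v,\sigma_A(v))\in K_{g_i}$.*

(ii) *A function $g$ is **barrier stable** if for each $v\in\operatorname{dom}\sigma_{L(g,0)}$ there is some $t\in\mathbb R$ with $\inf\{g(x)\mid\langle v,x\rangle\ge t\}>0$. Equivalently, each such $v$ is bounded above on $L(g,\varepsilon)$ for some $\varepsilon>0$, which may depend on $v$.*

(iii) *A nonzero $v\in\operatorname{dom}\sigma_D$ is an **extreme normal** of a convex set $D$ if $v=v_1+v_2$ and $\sigma_D(v)=\sigma_D(v_1)+\sigma_D(v_2)$ imply $v_1,v_2\in\mathbb R_+v$.*

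For example, $g$ is barrier stable if $L(g,\varepsilon)$ is bounded for some $\varepsilon>0$, or if $g$ is proper convex with a Slater point. If $0\in\operatorname{int}D$, the extreme normals of $D$ are the positive multiples of the nonzero extreme points of the polar $\{w\mid\sigma_D(w)\le1\}$.

**Lemma 2.** *Let $(v,\sigma_A(v))=\sum_{i\in J}(w_i,\delta_i)$, where $J$ is finite and $(w_i,\delta_i)\in K_{g_i}$. Then, for each $i\in J$,*

$$\delta_i=\sigma_A(w_i),\qquad \sigma_A(v)=\sigma_A(w_i)+\sigma_A(v-w_i).$$

*If $v$ is an extreme normal of $A$, then some $g_i$ guards $v$.*

PROOF. Equality must hold throughout

$$\sigma_A(v)\le\sigma_A(w_i)+\sigma_A(v-w_i)\le\sum_{j}\sigma_A(w_j)\le\sum_j\delta_j=\sigma_A(v).$$

If $v$ is an extreme normal, every $w_i$ lies in $\mathbb R_+v$, and one of them is nonzero. ∎

Finally, we use the Choquet–Bishop–de Leeuw theorem in the following form [11, Section 4]. *Each point of a compact convex set $Q$ in a Hausdorff locally convex space is the barycenter of a Radon probability measure on $Q$ which gives measure one to every $F_\sigma$ set containing the set $\operatorname{ext}Q$ of extreme points.*

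## 3. Equivalent conditions of the Q-CCCQ in locally convex spaces

We begin with an example showing that a system cannot be replaced by the maximum of its constraints.

**Example 1.** On $\mathbb R^2$, let

$$g_1(\xi,\eta)=\begin{cases}\max\{\xi-1,\ -\eta-1,\ \eta/(3-\xi)\}&\xi\le2,\\ \infty&\xi>2,\end{cases}\qquad g_2(\xi,\eta)=g_1(-\xi,\eta).$$

Then $A=[-1,1]\times[-1,0]$, and $(0,-1/2)$ is a Slater point. Since $A$ is compact, $\max\{g_1,g_2\}$ satisfies (1) in every direction [18, Corollary 1]. However, $g_1(-n,1)=g_2(n,1)\to0$, so neither constraint guards the extreme normal $(0,1)$. By Lemma 2 and (3), the system fails the Q-CCCQ.

For a modulus $\omega$ and a continuous seminorm $p$, define

$$g_i^{\omega,p}(x)=\inf\Big\{p\Big(x-\sum_k\lambda_ky_k\Big)+\sum_k\lambda_k\,\omega(g_i^+(y_k))\Big\}.$$

The infimum is over finite families of points $y_k\in X$ and weights $\lambda_k>0$ with sum one. This function is convex and nonnegative. It is at most $p(x-a)$ for $a\in A$, and it is Lipschitz with respect to $p$. Also $g_i^{\omega,p}\le\omega\circ g_i^+$.

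The next theorem combines Lemma 1 with the usual exact penalty argument of convex duality.

**Theorem 2.** *For an arbitrary index set $I$, the following are equivalent:*

(i) $\{g_i(x)\le0\mid i\in I\}$ *satisfies the Q-CCCQ;*

(ii) *for each $v\in B\setminus\{0\}$ there are a nonempty finite set $J\subset I$, a modulus $\omega$ and a continuous seminorm $p$ such that*

$$\inf\Big\{\sum_{i\in J}g_i^{\omega,p}(x)\ \Big|\ \langle v,x\rangle\ge t\Big\}\ge t-\sigma_A(v)\quad\text{for all }t>\sigma_A(v).$$

PROOF. Since the sum is nonnegative, the inequalities in (ii) amount to

$$\langle v,x\rangle-\sigma_A(v)\le\sum_{i\in J}g_i^{\omega,p}(x)\qquad(x\in X). \tag{4}$$

Assume (i), and write $(v,\sigma_A(v))=\sum_{i\in J}\ell_i$ with $\ell_i=(w_i,\delta_i)\in K_{g_i}$. Let $\omega$ be the maximum of the moduli given by Lemma 1(d), and let $p=\max_i|\langle w_i,\cdot\rangle|$. The identity

$$\ell_i(x)=\Big\langle w_i,x-\sum_k\lambda_ky_k\Big\rangle+\sum_k\lambda_k\ell_i(y_k)$$

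gives $\ell_i\le g_i^{\omega,p}$. Summing over $J$ yields (4).

Conversely, put $\varphi_i=g_i^{\omega,p}$. Inequality (4) says that the Fenchel conjugate satisfies $(\sum_i\varphi_i)^*(v)\le\sigma_A(v)$. For finitely many real-valued continuous convex functions, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [22, Theorem 2.8.7]. Thus $v=\sum_iw_i$ with $\sum_i\varphi_i^*(w_i)\le\sigma_A(v)$. Since

$$\langle w_i,\cdot\rangle-\varphi_i^*(w_i)\le\varphi_i\le\omega\circ g_i^+,$$

Lemma 1 gives $(w_i,\varphi_i^*(w_i))\in K_{g_i}$. Hence $(v,\sigma_A(v))\in K$, and (3) applies. ∎

For one constraint, Lemma 1 shows that (4) holds for some $\omega$ and $p$ exactly when (1) holds. So Theorem 2 contains Theorem 1.

For two constraints, the convex combinations cannot be omitted. In Example 1, use the maximum norm, and let $\rho=\|x-y_1\|+\|x-y_2\|$ and $r_i=g_i^+(y_i)\le1$. The first coordinate of $y_1$ is at least $-2-\rho$, so its second coordinate is at most $r_1(5+\rho)$. It follows that $\operatorname{dist}(x,A)\le2\rho+5(r_1+r_2)$. Thus the version of (4) with single points holds for every $v$, with $\omega$ linear on $[0,1]$ and infinite beyond, although the Q-CCCQ fails.

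We now look for conditions that involve only the original test (1). The key fact is that barrier stability makes $K_g$ closed under certain infinite sums, although $K_g$ need not be $w^*$-closed.

**Lemma 3.** *Let $g$ be a barrier stable lsc quasiconvex function with $L(g,0)\neq\emptyset$, and let $Q\subset X^*\times\mathbb R$ be $w^*$-compact and convex. If $\ell_k\in Q\cap K_g$, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$, then $\ell=\sum_k\lambda_k\ell_k$ belongs to $K_g$.*

PROOF. Finite sums belong to $K_g$, so we may assume $\lambda_k>0$ for all $k\in\mathbb N$. Let $P$ be the cone of nonnegative sequences $a$ in the Banach space with norm $\|a\|=\sum_k\lambda_k|a_k|$. For $a\in P$, put

$$\ell^a=\sum_ka_k\lambda_k\ell_k .$$

The set $Q$ is pointwise bounded. Hence this series converges pointwise, and $a\mapsto\ell^a(x)$ is continuous for each $x$. By compactness and convexity, $\ell^a\in\|a\|Q$, so $\ell^a$ is a continuous affine function. It is nonpositive on $L(g,0)$.

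Suppose $\ell\notin K_g$. By Lemma 1, there are $c>0$ and points $x_n$ with

$$g(x_n)\le1/n,\qquad \ell(x_n)\ge c.$$

Barrier stability gives $\sup_n\ell^a(x_n)<\infty$ for every $a\in P$. Therefore the closed sets $\{a\in P\mid\sup_n\ell^a(x_n)\le R\}$, $R\in\mathbb N$, cover the complete metric space $P$. By Baire's theorem, there are $R$, $r>0$ and $b\in P$ such that

$$\ell^a(x_n)\le R\qquad(n\in\mathbb N,\ a\in P,\ \|a-b\|\le r). \tag{5}$$

Finitely supported sequences are dense in $P$, so we may take $b$ finitely supported.

Let $\beta=\max_kb_k$ and $b'=(\beta-b_k)_k\in P$. Then

$$\ell^b(x_n)=\beta\ell(x_n)-\ell^{b'}(x_n)\ge-M,\qquad\text{where } M=\sup_n\ell^{b'}(x_n)<\infty.$$

For $N\in\mathbb N$, put $\tau_N=\sum_{k>N}\lambda_k$ and $h_N=\ell-\sum_{k\le N}\lambda_k\ell_k$. Since $\ell_k\in K_g$, we have $\limsup_n\ell_k(x_n)\le0$ for each $k$. Hence $\liminf_nh_N(x_n)\ge c$.

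Let $a$ be obtained from $b$ by adding $r/\tau_N$ to every coordinate $k>N$. Then $\|a-b\|=r$ and $\ell^a=\ell^b+(r/\tau_N)h_N$. Letting $n\to\infty$ in (5) gives

$$R\ge-M+rc/\tau_N.$$

This is impossible for large $N$, because $\tau_N\to0$. ∎

The next lemma is a Krein–Milman theorem in which no closure is taken.

**Lemma 4.** *Let $g_1,\dots,g_m$ be barrier stable, and let $Q\subset X^*\times\mathbb R$ be $w^*$-compact and convex. If $\operatorname{ext}Q\subset K_{g_1}\cup\dots\cup K_{g_m}$, then $Q\subset K_{g_1}+\dots+K_{g_m}$.*

PROOF. For $i\le m$ and $j,k\ge1$, put

$$Q_{ijk}=\{\ell\in Q\mid \ell\le1/j\text{ on }L(g_i,1/k)\},\qquad E_{ij}=\bigcup_kQ_{ijk}.$$

The sets $Q_{ijk}$ are compact and convex. They increase with $k$ and decrease with $j$. By Lemma 1, $Q\cap K_{g_i}=\bigcap_jE_{ij}$, which is a Borel set.

Let $\ell_0\in Q$, and let $\mu$ represent $\ell_0$ as in the Choquet–Bishop–de Leeuw theorem. For each $j$, the set $\bigcup_iE_{ij}$ is an $F_\sigma$ containing $\operatorname{ext}Q$, so it has measure one. There are finitely many $i$, and $E_{ij}$ decreases with $j$. Therefore

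$$\bigcap_j\bigcup_iE_{ij}=\bigcup_i(Q\cap K_{g_i}).$$

Restricting $\mu$ to a Borel partition of this set, we write $\mu=\mu_1+\dots+\mu_m$ with $\mu_i$ carried by $Q\cap K_{g_i}$. Put

$$h_i(x)=\int_Q\ell(x)\,d\mu_i(\ell).$$

Then $h_i\in\mu_i(Q)Q$ and $\ell_0=\sum_ih_i$. It remains to prove $h_i\in K_{g_i}$.

Fix $i$ and $j$, and put $Q_{ij0}=\emptyset$. Let $\nu_k$ be the restriction of $\mu_i$ to $Q_{ijk}\setminus Q_{ij,k-1}$, and let $\lambda_k$ be its mass. Then $\mu_i=\sum_k\nu_k$. If $\lambda_k>0$, the barycenter $\ell_k$ of $\nu_k/\lambda_k$ lies in $Q_{ijk}$. Thus $\ell_k-1/j$ is nonpositive on $L(g_i,1/k)$, and so it belongs to $K_{g_i}$. Lemma 3, applied to the compact convex set $Q-1/j$, gives

$$h_i-\frac{\mu_i(Q)}j=\sum_{\lambda_k>0}\lambda_k\Big(\ell_k-\frac1j\Big)\in K_{g_i}.$$

Since $h_i$ does not depend on $j$, we conclude that $h_i\in K_{g_i}$. ∎

A family $\mathcal U$ of convex sets containing $0$ is called *admissible* for $A$ if

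- $\operatorname{int}(A+U)\ne\emptyset$ for each $U\in\mathcal U$, and
- each $v\in B$ is bounded above on some $U\in\mathcal U$.

Any base of convex neighborhoods of $0$ is admissible. In a normed space, one bounded convex neighborhood is enough. If $\operatorname{int}A\ne\emptyset$, the single set $U=\{0\}$ is enough.

**Lemma 5.** *Let $I$ be finite, let each $g_i$ be barrier stable, and let $\mathcal U$ be admissible for $A$. Suppose that, for every $U\in\mathcal U$, each extreme normal of $A+U$ is guarded by some $g_i$. Then the Q-CCCQ holds.*

PROOF. Let $v\in B\setminus\{0\}$. Choose $U\in\mathcal U$ with $\sigma_U(v)<\infty$, and $z\in\operatorname{int}(A+U)$. Consider the $w^*$-closed convex cone

$$C=\{(w,\delta,\gamma)\in X^*\times\mathbb R^2\mid\sigma_A(w)\le\delta,\ \sigma_U(w)\le\gamma\}.$$

Since $\sigma_{A+U}=\sigma_A+\sigma_U$, the linear function $\delta+\gamma-\langle w,z\rangle$ is positive on $C\setminus\{0\}$. Let $C_1$ be the subset of $C$ on which it equals one.

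On $C_1$, the functional $w$ lies in the polar of the neighborhood $A+U-z$ of $0$. Also $\delta\ge\langle w,a\rangle$ for a fixed $a\in A$, $\gamma\ge0$, and $\delta+\gamma=1+\langle w,z\rangle$. By the Alaoglu–Bourbaki theorem, $C_1$ is compact. The projection $(w,\delta,\gamma)\mapsto(w,\delta)$ maps $C_1$ affinely and bijectively onto a compact convex set $Q$.

Let $(w,\delta,\gamma)$ be an extreme point of $C_1$. It generates an extreme ray of $C$. If $w=0$, then $(w,\delta)$ belongs to every $K_{g_i}$.

Suppose $w\ne0$. Then $\delta=\sigma_A(w)$ and $\gamma=\sigma_U(w)$, since otherwise we could split off a positive multiple of $(0,1,0)$ or $(0,0,1)$. If $\sigma_{A+U}$ is additive on a decomposition $w=w_1+w_2$, then so are $\sigma_A$ and $\sigma_U$. This decomposes $(w,\delta,\gamma)$ in $C$, so $w_1,w_2\in\mathbb R_+w$. Thus $w$ is an extreme normal of $A+U$, and $(w,\delta)\in K_{g_i}$ for some $i$.

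Lemma 4 now gives $Q\subset K$. A positive multiple of $(v,\sigma_A(v))$ lies in $Q$, so (3) applies. ∎

**Theorem 3.** *Let $I$ be finite, let each $g_i$ be barrier stable, and assume $\operatorname{int}A\ne\emptyset$. The following are equivalent:*

(i) $\{g_i(x)\le0\mid i\in I\}$ *satisfies the Q-CCCQ;*

(ii) *for each extreme normal $v$ of $A$ there is $i\in I$ such that*

$$\inf\{g_i(x)\mid\langle v,x\rangle\ge t\}>0\quad\text{for all }t>\sigma_A(v).$$

PROOF. By (3) and Lemma 2, (i) implies (ii). The converse is Lemma 5 with $U=\{0\}$. ∎

For one constraint, barrier stability is necessary, and we obtain an equivalence with no extra hypothesis.

**Theorem 4.** *Let $f$ be lsc quasiconvex with $A=L(f,0)\ne\emptyset$, and let $\mathcal U$ be any family admissible for $A$. The following are equivalent:*

(i) $\{f(x)\le0\}$ *satisfies the Q-CCCQ;*

(ii) *the inequality $\inf\{f(x)\mid\langle v,x\rangle\ge t\}>0$ holds for some $t$ whenever $v\in B$, and for all $t>\sigma_A(v)$ whenever $v$ is an extreme normal of $A+U$ with $U\in\mathcal U$.*

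*If $\operatorname{int}A\ne\emptyset$, the extreme normals of $A$ itself may be used in (ii).*

PROOF. Theorem 1 shows that (i) implies (ii). The converse is Lemma 5 with one constraint. ∎

When $\operatorname{int}A=\emptyset$, the saving depends on the choice of $\mathcal U$. For instance, a Hilbert ball makes every nonzero element of $B$ an extreme normal of $A+U$.

The following example shows that each hypothesis of Theorem 3 is needed.

**Example 2.** In (a)–(c), let $X=\ell^2$ and $A=\{x\mid\sup_k|x_k|\le1\}$. Then $\operatorname{int}A\ne\emptyset$ and $\sigma_A(v)=\|v\|_1$. The extreme normals are the nonzero multiples of the unit vectors $e_k$. Put $v_0=(2^{-k})_{k\ge1}$.

(a) *Barrier stability.* The convex Lipschitz function $f(x)=\sup_k4^{-k}(|x_k|-1)^+$ guards every extreme normal. It does not guard $v_0$, since $f(3^ne_n)\to0$ and $\langle v_0,3^ne_n\rangle\to\infty$.

(b) *Barrier stability of the maximum is not enough.* Let $g(x)=\sup_k|x_k|-2$. The function $\max\{f,g\}$ is barrier stable, and it satisfies the Q-CCCQ by Theorem 4. Suppose $(v_0,1)=(w_1,\delta_1)+(w_2,\delta_2)\in K_f+K_g$. Lemma 2 gives $\|w_2\|_1=\delta_2\ge2\|w_2\|_1$, so $(v_0,1)\in K_f$, contrary to (a). Hence the system $\{f\le0,\ g\le0\}$ fails the Q-CCCQ.

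(c) *Finiteness of $I$.* The functions $g_k(x)=|x_k|-1$ are barrier stable, and together they guard all extreme normals. Every $(w,\delta)\in K$ has finitely supported $w$, so $(v_0,1)\notin K$.

(d) *Interior points.* In $\mathbb R^2$, the barrier stable constraints $(\xi\pm1)^2+\eta^2-1\le0$ give $A=\{0\}$, which has no extreme normal. By Lemma 2, $(v,0)\in K$ forces $v$ to be a sum of normals to the two discs at $0$. These normals are horizontal, so the Q-CCCQ fails.

## 4. Equivalent condition in $\mathbb R^n$ and sufficient sets of directions

In finite dimensions, all three hypotheses can be removed by working in the affine hull of $A$. The proof uses the description of a cone by its lineality space and extreme rays, which is familiar in linear semi-infinite programming [7]. We translate so that $0\in A$.

**Theorem 5.** *Let $X=\mathbb R^n$, let $I$ be arbitrary, and let $0\in A$ and $M=\operatorname{span}A$. Let $W$ be the set of functionals guarded by at least one $g_i$. The Q-CCCQ holds if and only if both of the following hold:*

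(a) $M=\{x\mid\langle w,x\rangle\le0\ \forall w\in W_0\}$ *for a finite, possibly empty, set* $W_0\subset W\cap M^\perp$;

(b) *each extreme normal of $A$, regarded as a subset of $M$, is the restriction to $M$ of an element of $W$.*

PROOF. Assume the Q-CCCQ. For $u\in M^\perp$, decompose $(u,0)=\sum_i(w_i,\delta_i)$ as in Lemma 2. The numbers $\delta_i=\sigma_A(w_i)$ are nonnegative and sum to zero. So the $w_i$ are nonpositive on $A$, and their sum vanishes there. Hence $w_i\in W\cap M^\perp$. Doing this for the vectors of a basis of $M^\perp$ and their negatives gives (a).

For (b), extend an extreme normal $u\in M^*$ to $v\in X^*$, and decompose $(v,\sigma_A(v))$. By Lemma 2, each $w_i$ belongs to $W$ and has its restriction in $\mathbb R_+u$. One of these restrictions is nonzero, and we rescale it.

Conversely, (a) and Farkas' lemma give $M^\perp\times\{0\}\subset K$. Let $C\subset M^*\times\mathbb R$ be the epigraph of the support function of $A$ in $M$. It is a closed cone, and it is pointed because $A$ has interior in $M$. Hence it is generated by its extreme rays [13, Theorem 18.5]. Each such ray is spanned by $(0,1)$ or by $(u,\sigma_A(u))$ with $u$ an extreme normal. By (b), restriction maps $K$ onto $C$. The kernel $M^\perp\times\{0\}$ of the restriction map lies in $K$, so $K=\operatorname{epi}\sigma_A$. ∎

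We return to a single constraint on a locally convex space. Fix a nonempty closed convex set $A$, and let $B=\operatorname{dom}\sigma_A$. We call $S\subset B$ a *test set* if every lsc quasiconvex $f$ with $L(f,0)=A$ that guards all elements of $S$ satisfies the Q-CCCQ. Theorem 1 says that $B\setminus\{0\}$ is a test set. Put

$$A(S)=\{x\mid\langle w,x\rangle\le\sigma_A(w)\ \ \forall w\in S\}.$$

Faces of $B$ are taken to be nonempty, so they are convex cones containing $0$.

**Lemma 6.** *For a sequence $(x_n)$ in $X$, let*

$$E=\{w\in B\mid\limsup_n\langle w,x_n\rangle\le\sigma_A(w)\}.$$

(i) *If $A(E)=A$, there is an lsc quasiconvex $f$ with $L(f,0)=A$ that guards exactly the elements of $E$. This $f$ is barrier stable if $\sup_n\langle w,x_n\rangle<\infty$ for all $w\in B$.*

(ii) *If $E\supset B\setminus F$ for a face $F\ne B$, then $A(E)=A$.*

PROOF. (i) Let $C_n$ be the closed convex hull of $A\cup\{x_k\mid k\ge n\}$. Then

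$$\inf_n\sigma_{C_n}(w)=\max\{\sigma_A(w),\ \limsup_n\langle w,x_n\rangle\}.$$

Hence $A\subset\bigcap_nC_n\subset A(E)=A$. The function $f=\sum_{n\ge1}2^{-n}\mathbf 1_{X\setminus C_n}$ is lsc and quasiconvex, and $L(f,2^{-n})=C_n$. The assertions follow from the displayed formula and Lemma 1.

(ii) Fix $u\in B\setminus F$. For $w\in B$ and $\varepsilon>0$, we have $w+\varepsilon u\in B\setminus F$. So every $x\in A(E)$ satisfies $\langle w+\varepsilon u,x\rangle\le\sigma_A(w)+\varepsilon\sigma_A(u)$. Let $\varepsilon\to0$. ∎

For instance, take $A=\{(\xi,\eta)\mid\eta\ge\xi^2-1\}$ and $x_n=(n^2,n^3)$. The resulting $f$ satisfies the Q-CCCQ, but no $L(f,\varepsilon)$ with $\varepsilon>0$ lies in a multiple of $A$. So the uniform bound needed for Rainwater's argument does not follow from the hypotheses of Theorems 3 and 4.

**Theorem 6.** *Assume that $B$ is finite dimensional, as it is when $X=\mathbb R^n$. A set $S\subset B$ is a test set if and only if*

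$$A(S\cap F)=A(F)\quad\text{for every face }F\ne B\text{ of }B. \tag{6}$$

PROOF. Assume (6), and let $f$ have feasible set $A$ and guard all elements of $S$. Given $v\in B$, let $F$ be the face with $v\in\operatorname{ri}F$ [13, Theorem 18.2]. Put

$$H_F=\{(w,\delta)\mid w\in F,\ \delta\ge\sigma_A(w)\}.$$

If $F=B$, let $H=K_f$. Otherwise, let $H$ be the convex cone generated by $(0,1)$ and the pairs $(w,\sigma_A(w))$ with $w\in S\cap F$.

In both cases $H\subset K_f$, and (2) gives $\operatorname{cl}H=\operatorname{epi}\sigma_{A(F)}=\operatorname{cl}H_F$. Finite dimensional convex sets with equal closures have equal relative interiors. Hence $(v,\delta)\in\operatorname{ri}H_F\subset K_f$ for all $\delta>\sigma_A(v)$; see [13, Theorem 6.3 and Lemma 7.3]. Thus $f$ guards $v$, and Theorem 1 applies.

Conversely, let $F\ne B$ be a face and let $\bar x\in A(S\cap F)\setminus A(F)$. We expose $F$ lexicographically, as in [9]. That is, we choose cones $B=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_r=F$ and vectors $d_j\in X$ such that

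$$\langle w,d_j\rangle\le0\ \ (w\in F_{j-1}),\qquad F_j=\{w\in F_{j-1}\mid\langle w,d_j\rangle=0\}.$$

Indeed, while $F\ne F_{j-1}$, the face $F$ misses $\operatorname{ri}F_{j-1}$. It therefore lies in a supporting hyperplane that does not contain $F_{j-1}$ [13, Theorem 11.6]. Every linear functional on $\operatorname{span}B$ is given by a point of $X$, and the dimension drops at each step.

Put

$$x_n=\bar x+\sum_{j=1}^rn^{r+1-j}d_j.$$

Then $\langle w,x_n\rangle=\langle w,\bar x\rangle$ for $w\in F$, and $\langle w,x_n\rangle\to-\infty$ for $w\in B\setminus F$. Lemma 6 gives a constraint with feasible set $A$ that guards every element of $S$ but not every element of $F$. So $S$ is not a test set. ∎

The case $F=B$ in the first part reflects classical facts on the convergence of support functions [14, 21].

Corollary 1 of [18] states that a compact feasible set in $\mathbb R^n$ forces the Q-CCCQ. We can now find all feasible sets with this property in separable Banach spaces.

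**Corollary 1.** *Let $X$ be a separable Banach space. Every lsc quasiconvex $f$ with $L(f,0)=A$ satisfies the Q-CCCQ if and only if $B$ is finite dimensional and $B\setminus\{0\}\subset\operatorname{ri}B$.*

PROOF. If $B$ is finite dimensional, apply Theorem 6 with $S=\emptyset$. Condition (6) then says that every face other than $B$ equals $\{0\}$. The union of these faces is $B\setminus\operatorname{ri}B$.

Suppose that $B$ is infinite dimensional. By the Lindelöf property, $A=A(\{w_j\mid j\in\mathbb N\})$ for some $w_j\in B$. Take linearly independent $u_k\in B$ and numbers $c_k>0$ with $\sum_kc_k(\|u_k\|+|\sigma_A(u_k)|)<\infty$.

The operator $b\mapsto\sum_kb_kc_ku_k$ from $\ell^\infty$ to $X^*$ has infinite rank, and its range lies in $B-B$. By Baire's theorem, this range is not contained in $\bigcup_n\operatorname{span}\{w_1,\dots,w_n\}$. Hence some $v\in B$ is not a linear combination of the $w_j$.

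Choose $d_n\in X$ with $\langle w_j,d_n\rangle=0$ for $j\le n$ and $\langle v,d_n\rangle=n$. Apply Lemma 6 to $x_n=a+d_n$, where $a\in A$. The resulting constraint does not guard $v$. ∎

Among the line-free sets in $\mathbb R^n$, the sets in Corollary 1 are exactly the continuous convex sets of Gale and Klee [5].

For conical feasible sets, no extreme normal can be left out of Theorems 3 and 4, even in infinite dimensions.

**Theorem 7.** *Let $X$ be separable, and let $A$ be a closed convex cone with nonempty interior that is not a half-space. For each extreme normal $v$ of $A$, there is a barrier stable lsc quasiconvex $f$ with $L(f,0)=A$ for which (1) fails exactly at the positive multiples of $v$.*

PROOF. Fix $z\in\operatorname{int}A$. The set $Q=\{w\in B\mid\langle w,z\rangle=-1\}$ is a base of $B$. It is equicontinuous and $w^*$-closed, hence compact and metrizable. After scaling, $v\in\operatorname{ext}Q$. Since $A$ is not a half-space, $Q\ne\{v\}$.

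Write $Q\setminus\{v\}$ as an increasing union of nonempty compact sets $D_n$. By Milman's theorem [11, Section 1], the extreme points of the closed convex hull of $D_n$ lie in $D_n$. This hull therefore misses $v$, and hence it misses the line $\mathbb Rv$. Separation gives $d_n\in X$ with $\langle v,d_n\rangle=0$ and $\langle w,d_n\rangle\le-n$ for $w\in D_n$.

Put $x_n=d_n-z$. Then $\langle v,x_n\rangle=1>\sigma_A(v)$, while $\langle w,x_n\rangle\to-\infty$ for $w\in B\setminus\mathbb R_+v$. Apply Lemma 6 with the face $F=\mathbb R_+v$. ∎

## 5. Comparison with the Q-BCQ

The Q-BCQ [17] holds at $a\in A$ if the normal cone $N_A(a)$ is the convex cone generated by the active functionals. Here $w$ is active if some pair $(k,w)$ in the generator of some $g_i$ satisfies $k(\langle w,a\rangle)=0$ and $k^{-1}(0)=\langle w,a\rangle$.

By [18, Theorem 4], the Q-BCQ at every feasible point implies the Q-CCCQ, provided every element of $B$ attains its supremum on $A$. Under the hypotheses of Theorem 3, attainment is needed only for extreme normals.

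**Corollary 2.** *Let $I$ be finite, let each $g_i$ be barrier stable, and let $\operatorname{int}A\ne\emptyset$. Assume that each extreme normal of $A$ attains its supremum on $A$. If the Q-BCQ holds at every point of $A$, then the Q-CCCQ holds.*

PROOF. Let an extreme normal $v$ attain its supremum at $a\in A$. By the Q-BCQ, $v$ is a nonnegative combination of active functionals. Each active $w$ satisfies $(w,\langle w,a\rangle)\in K_{g_i}$ for some $i$. Hence $(v,\sigma_A(v))=(v,\langle v,a\rangle)\in K$. By Lemma 2, some $g_i$ guards $v$, and Theorem 3 applies. ∎

For example, the extreme normals of the closed unit ball of $C[0,1]$ are the nonzero multiples of point evaluations, and they attain their suprema. This feasible set meets the attainment hypothesis of Corollary 2, but not that of [18, Theorem 4].
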